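# Information Patterns and the Complexity of Linear-Quadratic Stochastic Control in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic control model of Rockafellar and Wets allows an arbitrary information field at each stage. The dependence of its computational difficulty on these fields is studied for problems with no inequality constraints, positive definite quadratic terms, and fields generated by subsets of $n$ independent coins. The coefficients are arbitrary functions of the coins, accessed by simulation. The governing quantity is a combinatorial invariant $\chi$ of the family of subsets, its crossing height, which vanishes exactly when the fields are nested. Let $N$ bound the number of coins, the horizon, the dimensions, the conditioning and the reciprocal accuracy. Then the optimal value can be estimated from $\exp\{O((\chi+1)^3\log^4N)\}$ simulated scenarios, while $2^{\Omega(\chi)}$ scenarios are needed in the worst case once $N\ge 432\chi^2$. For classes of patterns closed under deletion of coins and fields, there are just two obstructions to a quasi-polynomial bound. In the presence of either, the problem with data given by circuits is complete for quantum polynomial time.

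**Keywords:** discrete-time stochastic control, linear-quadratic programming, information patterns, scenario complexity, decomposition, quantum computation.

## 1. Introduction

In the stochastic control model of Rockafellar and Wets [**1**], the information available at each stage is a field of events, and the fields of different stages need not be related. A controller may forget, or several controllers may know different things. The duality and decomposition theorems of [**1**] hold in the same form for every choice of fields. Because the fields do not depend on the controls, the problems are convex, and the difficulties caused by signaling or discrete decisions [**2**], [**3**] do not arise. It is natural to ask whether computation is equally indifferent to the fields and, if not, which relations among them make it hard.

We answer this question for problems without inequality constraints and with positive definite quadratic terms, when each field is generated by some of $n$ independent coins. An integer $\chi$, the *crossing height*, is attached to the family of fields. The logarithm of the number of scenarios that must be simulated lies between a multiple of $\chi$ and a polynomial in $\chi$ and $\log N$, where $N$ is the size of the problem; the lower bound requires $N\ge432\chi^2$. Hierarchies, and sharing with a bounded delay among any number of controllers, have bounded crossing height. A controller with a long but finite memory has large crossing height. So does a pair of controllers with perfect recall who learn the same coins in opposite orders.

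The published bounds known to us for general noise concern increasing fields. They admit more general convex costs, and are exponential either in the horizon [**4**], [**5**] or in a power of the reciprocal accuracy [**6**]. Completeness for quantum polynomial time (BQP) is known for succinctly described linear equations [**7**] and for deterministic regulator problems with states of exponential dimension [**8**], [**9**]. In our hard problems the states have dimension at most two, and the difficulty comes from the information pattern. We know of no earlier classification of patterns by scenario complexity.

The upper bound rests on a decomposition of the powers of a saddlepoint iteration, obtained in §4. Its implementation in §5 adapts length-squared sampling [**10**], [**11**], [**12**], the use of low-rank blocks in hierarchical matrices [**13**], and simple forms of the Bernoulli factory [**14**]. The lower bound in §6 combines the copying and erasing of reversible computation [**15**] with the encoding of a circuit by linear equations [**7**] and a theorem of Aaronson and Ambainis [**16**]. The exponents in our upper bound are not claimed to be sharp, and we do not determine when a polynomial bound is possible.

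## 2. Stochastic Control Model.

Let $\Omega=\{0,1\}^n$ carry the uniform probability. Its elements are *scenarios* and its coordinates are *coins*, indexed by $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, let $E_S$ denote conditional expectation given the coins in $S$. An *atom* of $S$ is a set of scenarios obtained by prescribing the values of those coins.

An *information pattern* is a nonempty family $\mathcal S$ of subsets of $[n]$. A problem *on* $\mathcal S$ assigns a set $S_\tau\in\mathcal S$ to each stage $\tau=0,\dots,T+1$, in any order and with repetitions allowed. The dynamics are

$$x_0=B_0u_0+b_0,\qquad x_\tau=A_\tau x_{\tau-1}+B_\tau u_\tau+b_\tau\quad(\tau=1,\dots,T),$$

and the problem is

$$(\mathcal P)\qquad
\begin{aligned}
\text{minimize } f(u)={}&\sum_{\tau=0}^{T}E\{p_\tau\cdot u_\tau+\tfrac12|u_\tau|^2-c_{\tau+1}\cdot x_\tau\}\\
&+\tfrac12\sum_{\tau=1}^{T+1}E\,\big|q_\tau-E_{S_\tau}\{C_\tau x_{\tau-1}\}-D_\tau u_\tau\big|^2 ,
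\end{aligned}$$

with the term $D_{T+1}u_{T+1}$ omitted. The control $u_\tau$ and the data $p_\tau,q_\tau,D_\tau$ may depend only on the coins in $S_\tau$. The other data are arbitrary functions on $\Omega$.

This is problem $(\mathcal P_{\rm sto})$ of [**1**] with $U_\tau,V_\tau$ whole spaces and $P_\tau,Q_\tau$ identity matrices. Positive definite $P_\tau,Q_\tau$ are reduced to this case by passing to the variables $P_\tau^{1/2}u_\tau$ and $Q_\tau^{1/2}v_\tau$, which respects the information constraints.

After the states are eliminated, the Lagrangian of [**1**, Theorem 4.2] has the form

$$\mathcal J(u,v)=E\{\hat c+\hat p\cdot u+\tfrac12|u|^2+\hat q\cdot v-\tfrac12|v|^2-v\cdot\hat Du\}.\tag{2.1}$$

Here $v=(v_1,\dots,v_{T+1})$, and $v_\tau$ depends only on the coins in $S_\tau$. The values of $\hat c,\hat p,\hat q,\hat D$ at $\omega$ are determined by the data at $\omega$. The optimal value of $(\mathcal P)$, denoted by $\operatorname{val}$, is the saddle value of $\mathcal J$.

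Let $d$ be the dimension of $(u(\omega),v(\omega))$. For an integer $N\ge3$, we say that the problem has *size at most* $N$ if $n$, $T$, $d$ and the state dimensions are at most $N$, and

$$\|\hat D(\omega)\|\le N,\qquad |\hat c(\omega)|,\ |\hat p(\omega)|,\ |\hat q(\omega)|\le1\qquad\text{for all }\omega.$$

An algorithm is told the dimensions and the sets $S_\tau$. It learns the data through *scenario evaluations*, each of which returns all the data at one $\omega$ of its choice. For $N\ge\max\{n,3\}$, let $\operatorname{sc}(\mathcal S,N)$ be the least number of evaluations with which a randomized algorithm can estimate $\operatorname{val}$ within $1/N$, with probability at least $2/3$, for every problem on $\mathcal S$ of size at most $N$.

Give the functions $z:\Omega\to\mathbb R^d$ the inner product $\langle z,z'\rangle=E\{z\cdot z'\}$. Let $I_S$ be the diagonal matrix that selects the components of $z=(u,v)$ belonging to stages with $S_\tau=S$. Then $\Pi=\sum_SI_SE_S$ is the orthogonal projection onto the admissible pairs.

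**Proposition 2.1.** *For a problem of size at most $N$, put $\mu=1/(1+N^2)$, $h=(-\hat p,\hat q)$, $h'=(\hat p,\hat q)$, and*

$$M(u,v)=(1-\mu)(u,v)+\mu(\hat D^*v,-\hat Du),\qquad X=\Pi M.$$

*Then $\|M(\omega)\|\le1$ for all $\omega$, and*

$$\Big|\operatorname{val}-E\hat c-\frac\mu2\sum_{0\le m<N^4}\langle h',X^m\Pi h\rangle\Big|\le\frac1{3N}.\tag{2.2}$$

**Proof.** The map $\Sigma(u,v)=(\hat D^*v,-\hat Du)$ is skew, so $\|M(\omega)\|^2\le(1-\mu)^2+\mu^2N^2=1-\mu$. The saddlepoint $\bar z$ of (2.1) is characterized by $\bar z=\Pi(\Sigma\bar z+h)$. Taking the inner product with $\bar z$ gives $\|\bar z\|\le\|h\|\le\sqrt2$. Substitution in (2.1) gives $\operatorname{val}=E\hat c+\frac12\langle h',\bar z\rangle$.

We also have $\bar z=X\bar z+\mu\Pi h$. The left side of (2.2) therefore equals $\frac12|\langle h',X^{N^4}\bar z\rangle|$, which is at most $(1-\mu)^{N^4/2}\le1/(3N)$. □

The operator $X$ is the linear part of a damped form of the best-response map in [**1**, Theorem 4.3]. Since $E\hat c$ can be estimated by plain sampling, it suffices to estimate each inner product in (2.2) within $N^{-3}$.

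## 3. Crossing Height.

A *double staircase of height* $r$ in $\mathcal S$ consists of coins $i_1,\dots,i_r,j_1,\dots,j_r$ and members $S'_1,\dots,S'_r,S''_1,\dots,S''_r$ of $\mathcal S$ such that, for every $s$,

$$\begin{aligned}
S'_s&\supseteq\{i_1,\dots,i_r,\ j_1,\dots,j_{s-1}\},&j_s&\notin S'_s,\\
S''_s&\supseteq\{j_1,\dots,j_r,\ i_1,\dots,i_{s-1}\},&i_s&\notin S''_s.
\end{aligned}\tag{3.1}$$

Nothing is required of the other memberships. The *crossing height* $\chi=\chi(\mathcal S)$ is the greatest such $r$.

The $2r$ coins are necessarily distinct, so $\chi\le n/2$. A staircase of height one is a pair of incomparable sets, so $\chi=0$ exactly when $\mathcal S$ is a chain. Deleting coins or members cannot increase $\chi$. The following examples show its range.

*Hierarchies.* Attach the coins to the nodes of a rooted tree, and let each member consist of the coins on a path from the root. Then $\chi\le1$. Indeed, $S'_1$ and $S''_1$ force the nodes of $i_1$ and $j_1$ to be incomparable, whereas $S'_2$ would contain both coins.

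*Delayed sharing.* Give each coin an owner and an integer date. At date $t$, a controller knows its own coins dated at most $t$ and all coins dated at most $t-\delta$. Then $\chi\le2\delta$, whatever the number of controllers. By symmetry we may suppose that the latest date $t^*$ of a coin in (3.1) belongs to some $i_s$. Every $S'_s$ then has its date in $[t^*,t^*+\delta)$. If three of them, with indices $s<s'<s''$, had the same date, the last two would both belong to the owner of $j_s$ and would coincide. But $j_{s'}$ distinguishes them.

*Finite memory.* If $\mathcal S$ consists of all windows of $\ell$ consecutive coins and $n\ge2\ell$, then $\chi=\lfloor(\ell+1)/2\rfloor$. The set $S'_r$ needs $2r-1$ coins. Conversely, one can take consecutive coins $i_r,\dots,i_1,j_1,\dots,j_r$ in the middle of $[n]$.

*Two extreme patterns.* Let $\mathcal A_n$ consist of the sets $[n]\setminus\{i\}$. Then $\chi(\mathcal A_n)=\lfloor n/2\rfloor$. Let $\mathcal R_r$ consist of the initial and final segments of $[2r]$ of lengths $r,\dots,2r-1$. Then $\chi(\mathcal R_r)=r$. This second pattern describes two controllers who learn the coins in opposite orders.

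Say that a sequence $S^1,S^2,\dots$ *reduces* a set $Y$ at step $t$ if $S^t$ does not contain $Y\cap S^1\cap\dots\cap S^{t-1}$.

**Proposition 3.1.** (a) *An intersection of members of $\mathcal S$ is the intersection of at most $2\chi+1$ of those members.*

(b) *For any $Y,Z\subseteq[n]$, either no sequence of members containing $Z$ reduces $Y$ more than $\chi$ times, or no sequence of members containing $Y$ reduces $Z$ more than $\chi$ times.*

**Proof.** In an irredundant intersection, each set omits a coin that all the others contain. Any $2r$ of these sets, with their coins, satisfy (3.1). This proves (a).

Suppose both alternatives in (b) fail, and put $r=\chi+1$. Take $r$ reducing steps of a sequence of members containing $Z$, and at each of them select a coin of $Y$ that is removed at that step. Numbered in reverse order, these sets and coins become $S''_s$ and $i_s$, with $S''_s\supseteq Z\cup\{i_1,\dots,i_{s-1}\}$ and $i_s\notin S''_s$. In the same way we obtain $S'_s\supseteq Y$ and $j_s\in Z$. Then (3.1) holds with $r>\chi$, a contradiction. □

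A class of patterns is *hereditary* if it is closed under deleting members, deleting coins and renaming coins.

**Proposition 3.2.** *A hereditary class has unbounded crossing height if and only if it contains every $\mathcal A_n$ or every $\mathcal R_r$.*

**Proof.** Sufficiency is clear. For necessity, color each pair $s<t$ in a double staircase according to whether $j_t\in S'_s$ and whether $i_t\in S''_s$. By Ramsey's theorem, the class contains arbitrarily high staircases in which all pairs have the same color.

If either membership holds, the corresponding $r$ sets and $r$ coins form $\mathcal A_r$. If neither holds, the sets form $\mathcal R_r$ on the coins $i_r,\dots,i_1,j_1,\dots,j_r$. One of these outcomes occurs for arbitrarily large $r$, and heredity supplies the smaller patterns. □

## 4. Decomposition of the Saddlepoint Iteration.

Fix a problem of size at most $N$, and discard the members of $\mathcal S$ that it does not use. Thus $|\mathcal S|\le N+2$. Write $w=\chi+1$. Let $\mathcal L$ be the family of intersections of members, including the empty intersection $[n]$. By Proposition 3.1(a), $|\mathcal L|\le(N+3)^{2\chi+1}$.

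An operator $F$ *decomposes over* $R\subseteq[n]$ if it is block diagonal with respect to the atoms of $R$. It then decomposes over every subset of $R$ as well. We write $\|F\|$ for the operator norm and $\|F\|_R$ for the largest Hilbert–Schmidt norm of a block. If $F$ and $G$ decompose over $R$, then

$$\|GF\|_R\le\|G\|\,\|F\|_R,\qquad \|E_SF\|_{R\cap S}\le\|F\|_R.\tag{4.1}$$

By transposition, the same bounds hold for $FG$ and $FE_S$.

To verify the second inequality, let $k=|R\setminus S|$. An atom of $R\cap S$ is the union of $2^k$ atoms of $R$. For $z$ supported on one of these, $\|E_Sz\|^2\le2^{-k}\|z\|^2$. Sum this inequality over the columns of $F$.

Put $L_S=I_SE_SM$, so that $X=\sum_SL_S$. A *word* is a finite sequence of members of $\mathcal S$, called its *letters*. For $R\in\mathcal L$, define

$$\Delta_R^m=\sum\big\{L_{S^m}\cdots L_{S^1}\ :\ S^1\cap\dots\cap S^m=R\big\}.$$

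In particular $\Delta^0_{[n]}=I$, and the other $\Delta^0_R$ vanish. The operator $\Delta_R^m$ decomposes over $R$, and

$$X^m=\sum_{R\in\mathcal L}\Delta_R^m .\tag{4.2}$$

**Proposition 4.1.** *For all $m$ and $R$, one has $\|\Delta_R^m\|\le\Lambda:=(2N+6)^{(2\chi+1)\ln n+1}$.*

**Proof.** For any subfamily $\mathcal T\subseteq\mathcal S$, the operator $X_{\mathcal T}=\sum_{S\in\mathcal T}L_S$ is a contraction, being $M$ followed by an orthogonal projection.

To a word with intersection $R$ we attach a *greedy list*, as in set covering. Starting from $[n]$, repeatedly intersect the current set with the letter of the word that leaves the fewest coins, breaking ties by a fixed order on $\mathcal S$. Stop on reaching $R$. By Proposition 3.1(a), each step removes at least the fraction $1/(2\chi+1)$ of the remaining coins outside $R$. The list therefore has length $\ell\le(2\chi+1)\ln n+1$.

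Fix a list that occurs. Let $\mathcal T$ consist of the members that contain $R$ and would not be preferred to the listed letter at any step. The words with intersection $R$ and this list are exactly those that use only letters of $\mathcal T$ and use every listed letter. By inclusion and exclusion, their sum is a signed sum of $2^\ell$ powers $X_{\mathcal T'}^m$. Its norm is at most $2^\ell$. There are at most $(N+3)^{(2\chi+1)\ln n+1}$ lists. □

For the next statement, put

$$\Theta_0=w\,|\mathcal L|^2\big((N+2)(N^4+1)|\mathcal L|\big)^{w},\qquad \Theta=4\Theta_0(16\Lambda)^{2w},\qquad H_j=\sqrt N\,\Theta^j .$$

Note that $\log\Theta=O(w^2\log^2N)$.

**Theorem 4.2.** *For $2\le m\le N^4$, the operator $\Delta_R^m$ is a sum of at most $\Theta_0$ products of at most $2w$ factors each. Every product is built from a factor $\Delta_Y^{m'}$ by successive multiplications, all on the left or all on the right. Each partial product decomposes over a set, called its base, which is initially $Y$ and finally $R$. Each multiplication is of one of two kinds:*

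(a) *by a factor $\Delta_Z^{m''}$ with $Z$ containing the current base, which leaves the base unchanged;*

(b) *by a factor $L_S$, which replaces the base by its intersection with $S$.*

*All the exponents $m',m''$ are at most $\lceil m/2\rceil$. Moreover, for $m\le\min\{2^j,N^4\}$,*

$$\|\Delta_R^m\|_R\le H_j,\tag{4.3}$$

*and the partial products satisfy the same bound relative to their bases.*

**Proof.** Cutting each word in half gives

$$\Delta_R^m=\sum_{Y\cap Z=R}\Delta_Z^{\lceil m/2\rceil}\Delta_Y^{\lfloor m/2\rfloor}.$$

Apply Proposition 3.1(b) to the pair $Y,Z$, and suppose that the first alternative holds. All letters of a word with intersection $Z$ contain $Z$. Such a word therefore reduces $Y$ some number $k\le\chi$ of times.

Group these words according to the reducing letters $S^1,\dots,S^k$, the lengths $m_0,\dots,m_k$ of the runs before, between and after them, and the intersections $Z_0,\dots,Z_k$ of those runs. A group consists of all words obtained by filling the runs independently, with the prescribed lengths and intersections. Its contribution is

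$$\Delta^{m_k}_{Z_k}L_{S^k}\cdots\Delta^{m_1}_{Z_1}L_{S^1}\Delta^{m_0}_{Z_0}\,\Delta_Y^{\lfloor m/2\rfloor}.$$

Since the runs cause no reduction, $Z_t\supseteq Y\cap S^1\cap\dots\cap S^t$ for every $t$, and $Y\cap S^1\cap\dots\cap S^k=Y\cap Z=R$. The product thus has the stated form.

Under the second alternative, expand the other factor in the same way, reading its words backward. The total number of groups is at most $\Theta_0$.

For $j=0$, inequality (4.3) follows from $\|I\|_{[n]}=\|E_S\|_S=\sqrt d$. By (4.1) and Proposition 4.1, a multiplication of kind (a) increases the block norm by a factor at most $\Lambda$, and one of kind (b) does not increase it. Induction on $j$ completes the proof. □

The blocks of $\Delta_R^m$ can have exponentially many rows. By (4.3), however, each is within $\delta$ in operator norm of a matrix of rank at most $H_j^2/\delta^2$. We next compute with these approximations without writing them down.

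## 5. Computation by Sampling.

Identify $z$ with the vector $2^{-n/2}z$ indexed by $\Omega\times[d]$, so that our inner product becomes the Euclidean one. A vector $\phi$ with $\|\phi\|^2\le K$, where $K\ge1$, is *available with bound* $K$ if we have two routines:

- one evaluates any requested entry $\phi_\nu$;
- the other returns each index $\nu$ with probability $\phi_\nu^2/K$, and otherwise returns nothing.

The law of the second routine may be in error by a *defect* $\theta$ in total variation. The bound can always be increased by discarding outputs at random.

An operator is *available over* $R$ *with bound* $K$ if its block on each atom $\alpha$ of $R$ is a sum of at most $K$ terms $\phi_{\alpha i}\psi_{\alpha i}^*$. The vectors must be supported on $\alpha$ and available with bound $K$, through routines that take $(\alpha,i)$ as an argument. For instance, $E_S$ and $I_SE_S$ are available over $S$, and $I$, $I_S$ and $M$ are available over $[n]$, all with bound $N$ and no defect. Each call for $M$ costs at most one scenario evaluation.

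The constructions below define new available objects by means of random estimates. Each estimate is computed from a random string of its own, which is drawn when first needed and then kept. Repeated requests therefore receive consistent answers, and we may reason as though all strings had been drawn in advance.

Fix an integer $\lambda\ge10$. Consider a construction with tolerance $\delta\in(0,1)$ whose inputs have bound $K$ and defect $\theta$. We call it *economical* if, for some $Q$ polynomial in $K,1/\delta,N,\lambda$, the following hold:

- the new bound is at most $Q$;
- each new routine makes at most $Q$ calls to the old ones;
- except with probability $4^nQ(\theta+2^{-\lambda})$ over the strings, the new object has the stated properties and has defect at most $Q(\theta+2^{-\lambda})$.

A fixed number of economical constructions in succession is economical. In the proofs we take $\theta=0$, since coupling each call with an exact one accounts for the terms in $\theta$. Every estimate is made to fail with probability at most $2^{-\lambda}$, and a union bound is taken over the estimates.

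Four elementary devices will be used; compare [**11**], [**12**].

(i) *Inner products.* Suppose $\psi$ is available and $\phi$ can be evaluated. Draw $\nu$ from $\psi$ and return $K\phi_\nu/\psi_\nu$, or $0$ if nothing is drawn. The mean is $\langle\psi,\phi\rangle$, and the second moment is at most $K\|\phi'\|^2$, where $\phi'$ is the restriction of $\phi$ to the support of $\psi$. A median of means achieves error $\delta\|\phi'\|$ from $O(K\lambda/\delta^2)$ draws.

(ii) *Linear combinations.* Let $\phi=\sum_{i\le r}c_i\phi^i$ with $|c_i|\le c$, where $c\ge1$. Choose $i$ uniformly, draw $\nu$ from $\phi^i$, and accept with probability $\phi_\nu^2/\big(rc^2\sum_i(\phi^i_\nu)^2\big)$. This makes $\phi$ available with bound $r^2c^2K$.

(iii) *Gram matrices.* If a matrix $\Phi$ has polynomially many available columns, then (i) yields a symmetric matrix $\Gamma$ with $\Phi^*\Phi+\delta I\preceq\Gamma\preceq\Phi^*\Phi+3\delta I$.

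(iv) *Lowering the bound.* Suppose $\|\phi\|^2\le K'$, where $1\le K'\le K$. Make $J=\lceil K/K'\rceil$ draws, put the first $\lambda$ successes into $\lambda$ slots, and return the content of a random slot. The number $k$ of successes has mean at most $2$. Hence the output law differs from $J\phi_\nu^2/(K\lambda)$ by at most $E(k-\lambda)_+\le E\,3^{k-\lambda}\le2^{-\lambda}$. Thus $\phi$ becomes available with bound $\lambda K'$.

**Proposition 5.1.** *Let $G$ be available over $Z$, and let $\phi$ be an available vector. An economical construction gives an available vector within $\delta$ of $G\phi$ that vanishes on every atom of $Z$ on which $\phi$ vanishes.*

**Proof.** By (ii) we may assume that $G=\sum_\alpha\zeta_\alpha\psi_\alpha^*$ has one term per atom. Let $\phi^\alpha$ be the restriction of $\phi$ to $\alpha$, and let $\beta_\alpha=\langle\psi_\alpha,\phi\rangle$. With $\delta'=\delta/(2K)$, use (i) to find $\tilde\beta_\alpha$ within $\delta'\|\phi^\alpha\|$ of $\beta_\alpha$. Define

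$$\mathcal N_\alpha=\{\nu:\ \psi_{\alpha\nu}\ne0,\ |\tilde\beta_\alpha\psi_{\alpha\nu}|\le4K|\phi_\nu|\},\qquad \pi_\alpha=\frac1K\sum_{\nu\in\mathcal N_\alpha}\psi_{\alpha\nu}^2 .$$

One draw from $\psi_\alpha$ gives a trial with success probability $\pi_\alpha$. Estimate $\pi_\alpha$ within $\pi_0=\delta'^2/(3K)$, and *retain* $\alpha$ if the estimate is at least $2\pi_0$. The new vector is the sum of $\tilde\beta_\alpha\zeta_\alpha$ over the retained atoms.

Splitting the inner product according to $\mathcal N_\alpha$ gives

$$|\beta_\alpha|\le\tfrac14|\tilde\beta_\alpha|+\sqrt{K\pi_\alpha}\,\|\phi^\alpha\|.$$

If $\alpha$ is not retained, then $\pi_\alpha\le3\pi_0$, and it follows that $|\beta_\alpha|\le2\delta'\|\phi^\alpha\|$. Every coefficient is thus in error by at most $2\delta'\|\phi^\alpha\|$. The atoms being disjoint, the total error is at most $2\delta'K=\delta$.

Evaluation of the new vector is immediate. To sample it, draw $\nu$ from $\phi$, and let $\alpha$ be its atom. If $\alpha$ is retained and $\nu\in\mathcal N_\alpha$, continue with probability $\big(\tilde\beta_\alpha\psi_{\alpha\nu}/(4K\phi_\nu)\big)^2$; otherwise return nothing. A given retained atom is reached with probability $\tilde\beta_\alpha^2\pi_\alpha/(16K^2)$.

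The unknown factor $\pi_\alpha\ge\pi_0$ is removed as follows. Make up to $J=\lceil\lambda/\pi_0\rceil$ trials with success probability $\pi_\alpha$. If the first success comes at trial $t$, continue with probability $t/J$; if there is no success, return nothing. We then continue with probability $1/(J\pi_\alpha)$, up to an error of $2e^{-\lambda}$. Finally draw an index from $\zeta_\alpha$. This samples the new vector with bound $16K^3J$. □

**Proposition 5.2.** *Let $F$ be available over $R$. Economical constructions give approximations, within $\delta$ in operator norm, of the following:*

(a) *$GF$ and $FG$, available over $R$, when $G$ is available over a set containing $R$;*

(b) *$E_SF$ and $FE_S$, available over $R\cap S$, for any $S\subseteq[n]$.*

**Proof.** Availability is preserved by transposition, so we consider only left multiplication. For (a), apply Proposition 5.1 to each left vector of $F$ with tolerance $\delta/K^2$.

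For (b), write $E_S=E'E_{R\cup S}$, where $E'$ averages over the $k$ coins of $R\setminus S$. By (a), it suffices to treat $E'F$. We may also assume that $F=\sum_\alpha\phi_\alpha\psi_\alpha^*$ has one term per atom.

Fix an atom of $R\cap S$, and let $\alpha$ range over the $2^k$ atoms of $R$ inside it. The vector $\zeta_\alpha=2^{k/2}E'\phi_\alpha$ is available with bound $K$: draw from $\phi_\alpha$ and toss the $k$ coins afresh. The block to be approximated is

$$F_0=2^{-k/2}\sum_\alpha\zeta_\alpha\psi_\alpha^*.$$

Since the $\psi_\alpha$ have disjoint supports, $F_0F_0^*\preceq K\Xi$, where $\Xi=2^{-k}\sum_\alpha\zeta_\alpha\zeta_\alpha^*$.

Put $\delta'=\delta^2/(16K)$. Choose $J=O(K^2\lambda/\delta'^2)$ atoms independently and uniformly, and let $\Phi$ have the corresponding columns $J^{-1/2}\zeta_\alpha$. The expected Hilbert–Schmidt norm of $\Phi\Phi^*-\Xi$ is at most $K/\sqrt J$. By the bounded differences inequality, $\|\Phi\Phi^*-\Xi\|\le\delta'$ except with probability $2^{-\lambda}$.

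Take $\Gamma$ from (iii) with tolerance $\delta'$, and put $\Gamma_0=\Phi^*\Phi$ and $P=\Phi\Gamma^{-1}\Phi^*$. Then $0\preceq P\preceq I$, and

$$\Phi^*(I-P)^2\Phi\preceq\Gamma_0-\Gamma_0\Gamma^{-1}\Gamma_0\preceq\Gamma-\Gamma_0\preceq3\delta'I.$$

The middle inequality is equivalent to $(\Gamma-\Gamma_0)\Gamma^{-1}(\Gamma-\Gamma_0)\succeq0$. It follows that $\|(I-P)F_0\|^2\le4K\delta'=\delta^2/4$.

Now $PF_0=(\Phi\Gamma^{-1})(F_0^*\Phi)^*$. The columns of $\Phi\Gamma^{-1}$ are available by (ii). A column of $F_0^*\Phi$ has the form $2^{-k/2}\sum_\alpha c_\alpha\psi_\alpha$, where $c_\alpha\in[-K,K]$ is an inner product of available vectors. Replace each $c_\alpha$ by an estimate $\tilde c_\alpha\in[-K,K]$ with error at most $\delta''$. The column changes by at most $\sqrt K\delta''$.

The resulting column is available with bound $K^3$: choose $\alpha$ uniformly, continue with probability $\tilde c_\alpha^2/K^2$, and draw from $\psi_\alpha$. The product changes by at most $\sqrt{JK/\delta'}\,\delta''$, and we choose $\delta''$ to make this $\delta/2$. □

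Repeated use of these constructions would raise the bound to a power each time. The next result prevents this growth.

**Proposition 5.3.** *Let $F$ be available over $R$ with bound $K\ge H$. Suppose $\|F-\Delta\|\le\delta$, where $\Delta$ decomposes over $R$ and $\|\Delta\|_R\le H$. An economical construction gives an operator within $4\delta$ of $\Delta$ that is available over $R$ with bound $\lambda(H+2)^2/\delta^2$.*

**Proof.** Work on one atom. There $F=\Phi_1\Phi_2^*$, with available columns and $\|\Phi_i\|\le K$. Take $\Gamma_1,\Gamma_2$ from (iii) with tolerance $\delta^2/(27K^2)$. Then

$$F=(\Phi_1\Gamma_1^{-1/2})\,W\,(\Phi_2\Gamma_2^{-1/2})^*,\qquad W=\Gamma_1^{1/2}\Gamma_2^{1/2},$$

and the two outer factors are contractions.

By operator monotonicity of the square root, $\|\Gamma_i^{1/2}-(\Phi_i^*\Phi_i)^{1/2}\|\le\delta/(3K)$. So $W$ is within $\delta$ of $(\Phi_1^*\Phi_1)^{1/2}(\Phi_2^*\Phi_2)^{1/2}$, which has the same nonzero singular values as $F$. The singular values of $W$ therefore exceed those of the block of $\Delta$ by at most $2\delta$.

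Discard the singular values of $W$ that are at most $3\delta$. This changes $F$ by at most $3\delta$ and leaves at most $H^2/\delta^2$ terms. Each term can be written with two vectors of squared norm at most $H+2$. These are combinations of available vectors with polynomially bounded coefficients, so (ii) and (iv) apply. □

**Theorem 5.4.** *There is an absolute constant $C$ such that, for every pattern $\mathcal S$ on $n$ coins and every $N\ge\max\{n,3\}$,*

$$\operatorname{sc}(\mathcal S,N)\le\exp\{C(\chi(\mathcal S)+1)^3\log^4N\}.$$

**Proof.** Let $j_*=\lceil\log_2N^4\rceil$, and put

$$\varepsilon_j=\frac{\Theta^{\,j-j_*}}{8N^3|\mathcal L|},\qquad K_*=\frac{16\lambda(H_{j_*}+2)^2}{\varepsilon_0^2}.$$

By induction on $j\le j_*$, we approximate every $\Delta_R^m$ with $m\le\min\{2^j,N^4\}$ within $\varepsilon_j$ by an operator available over $R$ with bound $K_*$. For $j=0$, only $I$ and $L_S=(I_SE_S)M$ need attention. The first is available exactly, and the second is handled by Propositions 5.2(a) and 5.3.

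For the inductive step, form each product in Theorem 4.2 one factor at a time. Multiplications of kind (a) are covered by Proposition 5.2(a), and those of kind (b) by the two parts of that proposition together. Perform each multiplication with tolerance $\varepsilon_j$ and follow it by Proposition 5.3, whose hypothesis on the exact partial product is supplied by Theorem 4.2.

We claim that the partial product with $t$ factors has error at most $(16\Lambda)^t\varepsilon_j$. This is clear for $t=1$. Exact factors have norm at most $\Lambda$, and approximate factors have norm at most $2\Lambda$. For $t\ge2$, the error before Proposition 5.3 is applied is therefore at most

$$2\Lambda(16\Lambda)^{t-1}\varepsilon_j+\Lambda^{t-1}\varepsilon_j+\varepsilon_j\le\tfrac14(16\Lambda)^t\varepsilon_j,$$

which proves the claim. Adding the products and applying Proposition 5.3 once more gives error at most $4\Theta_0(16\Lambda)^{2w}\varepsilon_j=\varepsilon_{j+1}$. Every application of that proposition uses a tolerance of at least $\varepsilon_0/4$, so the bound returns to $K_*$ each time.

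By (4.2), we now have $X^m$ within $1/(8N^3)$ as a sum of available operators. The vectors $h$ and $h'$ are available with bound $2$, at one scenario evaluation per call. Apply Proposition 5.1 to $h$ with the operators $I_SE_S$, and add the results. Apply it again with the approximations of $\Delta_R^m$, and then use (i). This estimates each $\langle h',X^m\Pi h\rangle$ within $N^{-3}$, as Proposition 2.1 requires.

It remains to count. All the constructions admit a common $Q\le\lambda^{O(1)}\exp\{O(w^2\log^3N)\}$. They are nested to depth $O(w\log N)$, and their number is at most $\exp\{O(w^2\log N)\}$. The total probability of failure is consequently at most

$$4^n\exp\{O(w^2\log N)\}\,(2Q)^{O(w\log N)}\,2^{-\lambda}.$$

Since $w\le N$, this is below $1/10$ when $\lambda$ is a sufficiently large constant multiple of $N^7$. The number of scenario evaluations is $Q^{O(w\log N)}=\exp\{O(w^3\log^4N)\}$. □

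The theorem needs no Markov property of the data and no relation between the order of the stages and the sizes of the fields. Adding $[n]$ to a pattern does not change $\chi$. By letting the state record all the controls and taking $S_{T+1}=[n]$, one therefore also covers static quadratic teams in the sense of Radner [**17**] with random cost matrices, under the same size restrictions.

## 6. Patterns of Large Crossing Height.

A *gate* on $r$ bits is an orthogonal transformation of the real functions on $\{0,1\}^r$ of the form

$$(G\phi)(y)=\beta_0(y)\phi(y)+\beta_1(y)\phi(y\oplus e),$$

where $e$ is a unit coordinate vector and $\oplus$ is addition modulo two. Necessarily $\beta_0^2+\beta_1^2=1$. The Hadamard, Toffoli, NOT and sign-flip gates all have this form.

**Proposition 6.1.** *Let $1\le r<\chi(\mathcal S)$. Given gates $G_1,\dots,G_\ell$ and functions $a,b:\{0,1\}^r\to\{-1,1\}$, put*

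$$\kappa=2^{-r}\sum_yb(y)\,(G_\ell\cdots G_1a)(y),\qquad T=2r\ell+1,\qquad\gamma=12T.$$

*There is a problem on $\mathcal S$ of size at most $\max\{n,36T\}$, with all stage dimensions at most two, such that $|\gamma\operatorname{val}-\kappa|\le1/12$. Its data at any scenario depend on just one value of $a$ and one value of $b$.*

**Proof.** Take a double staircase of height $r+1$. Write $\xi_s$ and $\eta_s$ for the coins $i_s$ and $j_s$, $s=1,\dots,r$.

We first define sets $R_1,\dots,R_T$ in $\ell$ passes. The set $R_1$ consists of the coins $\xi$. The first pass adds $\eta_1,\dots,\eta_r$ one at a time and then removes $\xi_r,\dots,\xi_1$ one at a time. The second pass does the same with $\xi$ and $\eta$ exchanged, and so on.

When $R_\tau$ consists of $\xi$ and $\eta_1,\dots,\eta_s$, take $S_\tau=S'_{s+1}$. When it consists of $\eta$ and $\xi_1,\dots,\xi_s$ with $s<r$, take $S_\tau=S''_{s+1}$. Then $R_\tau\subseteq S_\tau$. Two consecutive sets $R_{\tau-1},R_\tau$ differ by one coin, and by (3.1) that coin is absent from the member of $\mathcal S$ assigned to the smaller set. By independence,

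$$E_{S_{\tau-1}}\phi=E_{R_{\tau-1}}\phi,\qquad E_{S_\tau}\phi=E_{R_\tau}\phi\tag{6.1}$$

whenever $\phi$ depends only on the coins in $R_{\tau-1}\cup R_\tau$.

Next we assign a matrix $W_\tau$ to each step. In the first pass, with $e,\beta_0,\beta_1$ taken from $G_1$, use

$$\sqrt2\,\operatorname{diag}\big(1_{\{\eta_s=\xi_s\}},\ 1_{\{\eta_s=\xi_s\oplus e_s\}}\big)$$

both at the step that adds $\eta_s$ and at the step that removes $\xi_s$. Multiply the first matrix of the pass on the right by the column $(1,1)^*$. Multiply the last one on the left by the row $(\beta_0(\eta),\beta_1(\eta))$. Treat the other passes in the same way with their own gates. Each $W_\tau$ has norm at most $2$ and depends only on the coins in $R_{\tau-1}\cup R_\tau$.

Define $\mathcal K_\tau\phi=E_{S_\tau}\{W_\tau\phi\}$, with adjoint $\mathcal K_\tau^*\psi=E_{S_{\tau-1}}\{W_\tau^*\psi\}$. Let $q_1=a(\xi)$, and let $p_T$ be $b$ evaluated at the coins in $R_T$. Put

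$$u^0_1=q_1,\quad u^0_\tau=\mathcal K_\tau u^0_{\tau-1},\qquad v^0_T=p_T,\quad v^0_{\tau-1}=\mathcal K_\tau^*v^0_\tau .$$

By (6.1), $u^0_\tau$ and $v^0_\tau$ depend only on the coins in $R_\tau$, and they may be computed with $R_\tau$ in place of $S_\tau$.

The first half of the first pass sends $\phi(\xi)$ to

$$2^{r/2}\phi(\xi)\big(1_{\{\eta=\xi\}},\ 1_{\{\eta=\xi\oplus e\}}\big).$$

The removals turn this into $(\phi(\eta),\phi(\eta\oplus e))$, and the final row gives $(G_1\phi)(\eta)$. Thus each pass applies its gate. With the sets $R_\tau$, each diagonal step is a contraction in mean square, the initial column has norm $\sqrt2$, and the final row has norm $1$. Since whole passes are orthogonal,

$$\|u^0_\tau\|^2\le2,\qquad\|v^0_\tau\|^2\le2,\qquad E\{p_Tu^0_T\}=E\{q_1v^0_1\}=\kappa.$$

In $(\mathcal P)$, take $x_\tau=u_\tau$, $D_\tau=\gamma I$, and $C_\tau=-\gamma W_\tau$ for $\tau\ge2$. Let the remaining data, apart from $q_1$ and $p_T$, vanish, and give dimension zero to $u_0$, $x_0$ and $v_{T+1}$. Then $d\le4T$ and $\|\hat D(\omega)\|\le3\gamma$.

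Let $\mathcal D$ be the operator with $(\mathcal Du)_1=\gamma u_1$ and $(\mathcal Du)_\tau=\gamma(u_\tau-\mathcal K_\tau u_{\tau-1})$ for $\tau\ge2$. The primal and dual objectives are

$$f(u)=\langle p,u\rangle+\tfrac12\|u\|^2+\tfrac12\|q-\mathcal Du\|^2,\qquad g(v)=\langle q,v\rangle-\tfrac12\|v\|^2-\tfrac12\|\mathcal D^*v-p\|^2 .$$

By construction, $\mathcal Du^0=\gamma q$ and $\mathcal D^*v^0=\gamma p$. Weak duality therefore gives

$$\frac\kappa\gamma-\frac T{\gamma^2}\le g(v^0/\gamma)\le\operatorname{val}\le f(u^0/\gamma)\le\frac\kappa\gamma+\frac T{\gamma^2}.\qquad\square$$

**Theorem 6.2.** *There is an absolute constant $r_0$ such that $\operatorname{sc}(\mathcal S,N)\ge2^{r/3}$ whenever $r$ is an integer with $r_0\le r<\chi(\mathcal S)$ and $N\ge\max\{n,432r^2\}$.*

**Proof.** In Proposition 6.1, take the $r$ Hadamard gates, one for each bit. Then

$$\kappa=2^{-3r/2}\sum_{y,y'}a(y)(-1)^{y\cdot y'}b(y').$$

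Aaronson and Ambainis [**16**] proved that a bounded-error randomized algorithm needs $\Omega(2^{r/2}/r)$ values of $a$ and $b$ to distinguish $\kappa\ge3/5$ from $|\kappa|\le1/100$.

Here $T=2r^2+1$, so $N\ge144T=12\gamma$. An estimate of $\operatorname{val}$ within $1/N$ determines $\kappa$ within $1/6$, which distinguishes the two cases. Each scenario evaluation uses only two values. □

The two bounds together give the classification. A function of $n$ is called *quasi-polynomial* if it is at most $\exp\{(\log n)^{O(1)}\}$.

**Theorem 6.3.** (a) *Let $\mathcal S_n$ be a pattern on $n$ coins for each $n$, and fix an integer $k\ge3$. Then $\operatorname{sc}(\mathcal S_n,n^k)$ is quasi-polynomial if and only if $\chi(\mathcal S_n)\le(\log n)^{O(1)}$.*

(b) *For a hereditary class, let $\operatorname{sc}(N)$ be the maximum of $\operatorname{sc}(\mathcal S,N)$ over its patterns with at most $N$ coins. If the class omits some $\mathcal A_n$ and some $\mathcal R_r$, then $\operatorname{sc}(N)\le\exp\{O(\log^4N)\}$. Otherwise $\operatorname{sc}(N)\ge\exp\{\Omega(\sqrt N)\}$.*

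**Proof.** For (a), use Theorem 5.4 and Theorem 6.2 with $r=\chi-1\le n/2$. For (b), use the same theorems together with Proposition 3.2. □

The lower bound concerns data that can be learned only by simulation. There is a counterpart for explicitly described problems. In the *sign problem*, the input consists of $N$ in unary, the dimensions, the sets $S_\tau$, and a Boolean circuit that computes the data at $\omega$ as binary fractions. It is promised that the size is at most $N$ and that $|\operatorname{val}|\ge2/N$. The task is to find the sign of $\operatorname{val}$.

**Theorem 6.4.** *For every pattern, a quantum algorithm estimates the optimal value of a problem of size at most $N$ within $1/N$, with probability at least $2/3$, from $N^{O(1)}$ scenario evaluations made in superposition. The sign problem belongs to promise-BQP. It is complete for that class when restricted to any hereditary class of unbounded crossing height, even with all stage dimensions at most two.*

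**Proof.** Each factor in $\langle h',X^m\Pi h\rangle$ can be realized as a block of an efficiently implemented unitary operator. For $\Pi$, apply Hadamard gates to the coins outside the set belonging to the current component, record whether they are all zero, and undo the gates. For $M$, $h/\sqrt2$ and $h'/\sqrt2$, evaluate the scenario, apply a unitary dilation of the resulting contraction, and undo the evaluation. The dilation has order $O(N)$ and can be approximated to any inverse polynomial accuracy in polynomial time.

With separate auxiliary registers, these blocks multiply. The Hadamard test then estimates the inner product within $N^{-3}$ from polynomially many repetitions. Proposition 2.1 gives the first two assertions.

For hardness, we use the universality of the Hadamard and Toffoli gates for BQP [**18**]. Let $V$ be a circuit of these gates on $r$ bits, with NOT gates to prepare its input, whose acceptance probability $\pi$ is at least $2/3$ or at most $1/3$. Take $a=b=1$ and the following sequence: Hadamard gates on all bits, $V$, a sign flip on the output bit, $V^{-1}$, and Hadamard gates on all bits again. Then $\kappa=1-2\pi$.

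By Proposition 3.2, the class contains $\mathcal A_{2r+2}$ or $\mathcal R_{r+1}$. Proposition 6.1 now gives a problem whose value has the sign of $\kappa$ and absolute value at least $1/(48T)$. Take $N=144T$.

Finally, the irrational entries of $C_\tau$ must be rounded. Saddlepoints have norm at most $\sqrt2$, so a change of $\delta$ in the norm of $\hat D$ changes the value by at most $2\delta$. Inverse polynomial precision therefore preserves the sign and the promise. □

Theorem 6.2 and the hardness assertion of Theorem 6.4 apply as well to the full model of [**1**], which contains $(\mathcal P)$. The upper bounds use the linearity of the saddlepoint equations, and we make no claim about them in the presence of inequality constraints.
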